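# Lower bounds for following the perturbation path to the largest eigenvalue of a nonnegative tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact power-type method of Chen, Qi, Yang and Yang finds the largest eigenvalue of a nonnegative tensor by following the Perron vectors of decreasing positive perturbations. Under a linear perturbation assumption it uses $O(\ln(1/\epsilon))$ outer iterations. We study how much can be saved by methods whose steps are segments, or arcs of bounded degree, along which the two Collatz–Wielandt bounds stay within a fixed factor.

Fix an order $m\ge3$. For a two-parameter family of dimensions $n$ and accuracies $\epsilon$, we construct tensors that satisfy the assumption and need $\Omega\big(\sqrt{n\ln(1/\epsilon)/\ln\ln(1/\epsilon)}\big)$ such steps, even if the inner problems are solved at no cost. Their spectral radius and largest row sum equal one, and every tensor with this property admits a polygon with $O\big(\sqrt{n\ln(n/\epsilon)}\big)$ segments. We then construct weakly primitive tensors, with three fixed values for the nonzero entries, that need $2^{\Omega(n)}$ such steps for a constant accuracy when inner steps are also counted. In contrast, for symmetric tensors $n+1$ segments suffice for every accuracy if the factor is allowed to be $mn$.

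*MSC:* 15A18; 15A69; 65H20

*Keywords:* Nonnegative tensor; Eigenvalue; Perturbation; Path following; Lower bound; Complexity

## 1. Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a nonnegative tensor of order $m$ and dimension $n$. Following Qi [15] and Lim [13], we call $\lambda\in\mathbb C$ an eigenvalue of $\mathcal A$ if some $x\in\mathbb C^n\setminus\{0\}$ satisfies

$$(\mathcal Ax^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i=1,\ldots,n.$$

The largest modulus of an eigenvalue is the spectral radius $\rho(\mathcal A)$.

Chang, Pearson and Zhang [4] and Yang and Yang [19] developed the Perron–Frobenius theory of such tensors. Ng, Qi and Zhou [14] introduced a power method, whose convergence for weakly primitive tensors was proved by Friedland, Gaubert and Han [10]. Hu, Huang and Qi [12] reduced the general problem to weakly irreducible blocks.

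Another approach replaces $\mathcal A$ by $\mathcal A_\tau=\mathcal A+\tau\mathcal E$, where $\mathcal E$ is the all-ones tensor. It was used by Zhou, Qi and Wu [20]. Chen, Qi, Yang and Yang [6] solved the perturbed problems inexactly, with warm starts and geometrically decreasing $\tau$. Assuming $\rho(\mathcal A_\tau)-\rho(\mathcal A)\le C\tau$, they bounded the number of outer iterations by $O(\ln(C/\epsilon))$, and they drew an analogy with interior-point methods. Later, Chen, Han, Yin and Zhou [5] followed the same curve of Perron vectors by a predictor–corrector method. We call this curve the *perturbation path*.

For the central path of a linear program, Allamigeon, Benchimol, Gaubert and Joswig [1] showed that a polygon in a wide neighborhood may need exponentially many segments; see also [2,3]. Such examples require coefficients with exponentially many digits. We know of no corresponding lower bound for the perturbation path.

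In this paper we ask how far the method of [6] can be improved by better updates of $\tau$, better predictors and better inner solvers. We require that each step be an arc of bounded degree on which the ratio of the two Collatz–Wielandt bounds is at most $\kappa$. For fixed $m\ge3$ and $\kappa\geq2$ we obtain two answers.

1. The outer count of [6] obeys a square-root law. Among tensors whose spectral radius and largest row sum equal one, the worst case is $\sqrt{n\ln(1/\epsilon)}$ segments, up to a factor $O(\sqrt{\ln\ln(1/\epsilon)})$. We prove this for a family of pairs $(n,\epsilon)$ in which $n$ ranges from order $\ln\ln(1/\epsilon)$ to order $\ln(1/\epsilon)$.
2. With no bound on $C$, the total number of inner and outer segments can be $2^{(n-9)/12}$ or more, for fixed entry values and fixed accuracy. The examples are weakly irreducible, so the reduction of [12] does not simplify them. Friedland and Gaubert [9] showed that the spectral radius of a rational weakly irreducible tensor can be approximated in polynomial time. The difficulty therefore comes from the path.

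Counting segments in a wide neighborhood, and doubling their number with two new variables, are ideas from [1]. The doubling here is the classical tent map, used in a similar way by Telgarsky [18]. Chains that produce doubly exponential numbers are familiar from monotone polynomial systems [8]. In Section 4 we let such chains generate the constants of the tent map. These constants then vary greatly inside the neighborhood, and we show that the oscillations survive.

Section 2 defines the class of methods. Section 3 proves the square-root law and Section 4 the exponential bound. Section 5 treats symmetric tensors and singular values, and Section 6 gives an example and the limits of the results.

Throughout, $\mathcal A\ne0$, $n\ge2$ and $d=m-1$. We write $f(x)=\mathcal Ax^{d}$, $\sigma(x)=\sum_ix_i$ and $e=(1,\ldots,1)^T$. The largest row sum is $R=\max_if_i(e)$, and $\tau_0=R/n^d$. We fix $\kappa\ge2$, and **$\log$ denotes the logarithm to base $\kappa$**. Inequalities and logarithms of vectors are componentwise.

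## 2. Preliminaries

For $x>0$ and $\tau\ge0$ put

$$\lambda_i(x,\tau)=\frac{f_i(x)+\tau\sigma(x)^d}{x_i^d},\qquad \overline\lambda=\max_i\lambda_i,\qquad \underline\lambda=\min_i\lambda_i .$$

These numbers do not change when $x$ is rescaled.

**Lemma 2.1.** (See [4,19].) *We have $\underline\lambda(x,\tau)\le\rho(\mathcal A_\tau)\le\overline\lambda(x,\tau)$. The function $\rho(\mathcal A_\tau)$ is continuous and nondecreasing in $\tau\ge0$. For $\tau>0$ it is an eigenvalue with a positive eigenvector, the Perron vector, which is unique up to scaling.*

Taking $x=e$ gives

$$\tau n^d\le\rho(\mathcal A_\tau)\le R+\tau n^d. \tag{2.1}$$

We use Assumption 3.1 of [6] in the following form.

**Assumption 2.1.** $\rho(\mathcal A_\tau)-\rho(\mathcal A)\le C\tau$ for all $\tau>0$.

**Definition 2.1.** (See [10].) Draw an arc $i\to j$ whenever $x_j$ occurs in $f_i$. The tensor is *weakly irreducible* if this digraph is strongly connected, and *weakly primitive* if it is also aperiodic.

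**Definition 2.2.** The *wide neighborhood* of the perturbation path is

$$\mathcal N_\kappa=\{(x,\tau):\ x>0,\ \tau\ge0,\ \overline\lambda(x,\tau)\le\kappa\,\underline\lambda(x,\tau)\}.$$

A *step of degree $D\ge1$* is a continuous curve $(x(t),\tau(t))$, $0\le t\le1$, in $\mathcal N_\kappa$ such that, up to a positive rescaling of $x(t)$, either $x(t)$ or $\log x(t)$ is polynomial of degree at most $D$. The step is *straight* if $\log x(t)$ is affine.

The lower bounds use only one consequence of the degree: on a step, a difference $x_i-x_j$ either vanishes identically or has at most $D$ zeros.

**Definition 2.3.** A *run* is a finite sequence of steps that starts with $\tau\ge\tau_0$, each step beginning at the value of $\tau$ at which the preceding one ended. It has *accuracy $\epsilon$* if it ends with $\overline\lambda\le\rho(\mathcal A)+\epsilon$. It is *continuous* if consecutive steps also agree in $x$.

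In a general run, $x$ may jump between steps. This models an arbitrary inner solver that costs nothing, so the steps count outer iterations. In a continuous run all movement is counted. The parameter $\tau$ need not be monotone.

Algorithm 3.2 of [6] takes $\tau=\theta^l$ at stage $l$, where $0<\theta<1$. Up to scaling, it repeats $x_i\leftarrow x_i\lambda_i^{1/d}$ until $\overline\lambda-\underline\lambda<\epsilon_l$.

**Proposition 2.1.** *Suppose that this algorithm starts at $e$, that $\theta\ge\tau_0$, and that $\epsilon_l\le\rho(\mathcal A_{\theta^l})/2$. Then its power iterations and its updates of $\tau$ are the straight steps of a continuous run with $\kappa=2/\theta$.*

**Proof.** The initial point and the last point of each stage lie in $\mathcal N_2$. Lowering $\tau$ to $\theta\tau$ with $x$ fixed multiplies each $\lambda_i$ by a factor in $[\theta,1]$. For a power iteration put $x_i(t)=x_i\lambda_i^{t/d}$. By monotonicity and homogeneity, the $i$th ratio at $x(t)$ lies between $\underline\lambda^{\,t}\lambda_i^{1-t}$ and $\overline\lambda^{\,t}\lambda_i^{1-t}$, hence in $[\underline\lambda,\overline\lambda]$. □

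Our examples have the form $f_i(x)=x_i^{d-2}g_i(x)$, where $g_i$ is a quadratic form with nonnegative coefficients. Each monomial of $g_i$ is represented by one entry of the tensor.

**Lemma 2.2.** *Let $\mathcal A$ have this form, let $(x,\tau)\in\mathcal N_\kappa$, and put $\gamma=-\log\overline\lambda$. Then*

$$0\le2\log x_i-\log g_i(x)-\gamma\le2, \tag{2.2}$$

*provided that (i) $x_i\ge\kappa\min_jx_j$, or (ii) some coefficient of $g_i$ is at least $\overline\lambda$. The left inequality needs neither condition.*

**Proof.** The left inequality says $g_i\le\overline\lambda x_i^2$. Let $\mu=\min_jx_j$. The row of a smallest coordinate gives $\tau\sigma^d\le\overline\lambda\mu^d\le\overline\lambda\mu^2x_i^{d-2}$. Hence

$$\overline\lambda x_i^2\le\kappa\lambda_ix_i^2\le\kappa g_i+\kappa\overline\lambda\mu^2 .$$

The last term is at most $\overline\lambda x_i^2/2$ under (i), and at most $\kappa g_i$ under (ii). In both cases $\overline\lambda x_i^2\le2\kappa g_i\le\kappa^2g_i$. □

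## 3. The number of outer iterations and a square-root law

### 3.1. The lower bound

By (2.1), a tensor with $R=\rho(\mathcal A)=1$ satisfies Assumption 2.1 with $C=n^d$. Our first construction lies in this class.

**Theorem 3.1.** *Let $m\ge3$, let $J,k\ge1$ be integers, and put*

$$n=2+2J(k+1),\qquad \Lambda=48\,dJ4^k,\qquad \epsilon=\kappa^{-\Lambda}.$$

*There is a nonnegative tensor of order $m$ and dimension $n$, with $R=\rho(\mathcal A)=1$, for which every run of degree $D<2^k$ and accuracy $\epsilon$ has more than $J2^k/(2D+1)$ steps.*

**Proof.** Put

$$\Delta=4^{k+2},\qquad s_j=(2J+j-\tfrac12)\Delta,\qquad c_i=4^{k+1-i},\qquad \delta=(\kappa n)^{-3}.$$

We name the coordinates $p,\omega$ and $u_{ji},v_{ji}$, where $1\le j\le J$ and $0\le i\le k$. Define

$$g_p=p^2,\qquad g_\omega=0,\qquad g_{u_{j0}}=\delta\,\omega p,\qquad g_{v_{j0}}=\delta\kappa^{-s_j}p^2,$$

and, for $i\ge1$,

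$$g_{u_{ji}}=\delta\kappa^{-2c_i}\big(u_{j,i-1}^2+v_{j,i-1}^2\big),\qquad g_{v_{ji}}=\delta\,u_{j,i-1}v_{j,i-1}.$$

Row $p$ has sum $1$, and all other rows have sum at most $\delta$. Moreover,

$$\lambda_p=1+\tau(\sigma/p)^d\ge1+\tau. \tag{3.1}$$

Lemma 2.1 therefore gives $R=\rho(\mathcal A)=1$.

Call $[s_j-\Delta/2,s_j+\Delta/2]$ the $j$th window. Consider any $(x,\tau)\in\mathcal N_\kappa$ with $\sigma(x)=1$ and $\tau=\kappa^{-ds}$, where $s$ lies in this window. We estimate $u_{jk}/v_{jk}$ in terms of $s$ alone.

Let $\nu=-\log\delta=3+3\log n$. Since $\log n\le n/2\le J(k+2)$, we have $(k+1)(\nu+4)\le J(k+1)(3k+13)\le J\Delta$. Thus

$$s\ge2J\Delta\ge\Delta+(k+1)(\nu+4). \tag{3.2}$$

In particular $\tau\le\delta^d$. If a coordinate other than $p$ exceeded $1/(2n)$, its ratio would be at most

$$4n^2\delta+(2n\delta)^d\le8n^2\delta<1/\kappa,$$

because $n\ge6$. This contradicts (3.1). Hence $1/2\le p\le1$ and $1\le\lambda_p\le2$, so all ratios lie in $[\kappa^{-1},\kappa^2]$. From $\omega^d=\tau/\lambda_\omega$ we get $|\log\omega+s|\le1$.

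Next we verify condition (i) of Lemma 2.2. Let $\mu_i=\log\min\{u_{ji},v_{ji}\}$. The left inequality in (2.2), with $\gamma\ge-2$, gives

$$2\mu_0\ge-s-\Delta/2-\nu-4,\qquad 2\mu_i\ge2\mu_{i-1}-2c_i-\nu-2.$$

Since $2\sum_{i=1}^kc_i\le\Delta/6$, it follows from (3.2) that $2\mu_i\ge-2s+\Delta/3\ge-2s+4$. Hence $u_{ji},v_{ji}\ge\kappa\omega$ for all $i$, as required.

Put $r_i=\log(u_{ji}/v_{ji})$. Subtract (2.2) for $v_{ji}$ from (2.2) for $u_{ji}$. Using $|r|\le\log(\kappa^r+\kappa^{-r})\le|r|+1$, we obtain

$$\Big|r_0-\frac{s_j-s}{2}\Big|\le2,\qquad \Big|r_i-\Big(\frac{|r_{i-1}|}{2}-c_i\Big)\Big|\le\frac32 .$$

Define $T_0(s)=(s_j-s)/2$ and $T_i=|T_{i-1}|/2-c_i$. By induction, $|r_i-T_i(s)|\le3$.

On the window, $T_0$ runs linearly from $c_0$ to $-c_0$. Since $c_{i-1}=4c_i$, the function $T_i$ alternates between $c_i$ and $-c_i$ at $2^i+1$ equally spaced points and is linear between them. As $c_k=4>3$, we conclude that

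$$\operatorname{sign}(u_{jk}-v_{jk})=(-1)^a\quad\text{when } s=s_j-\frac\Delta2+\frac{a\Delta}{2^k},\quad a=0,\ldots,2^k. \tag{3.3}$$

This holds at every point of $\mathcal N_\kappa$ with that value of $\tau$.

Adjacent windows share an endpoint, so (3.3) defines $J2^k+1$ grid values in $[2J\Delta,3J\Delta]$. Along a run, $\tau$ is continuous. It starts at a value at least $n^{-d}>\kappa^{-2dJ\Delta}$, and by (3.1) it ends at a value at most $\epsilon=\kappa^{-3dJ\Delta}$. Mark the first point at which each grid value is attained. The marks occur in order, so those on one step are consecutive.

By (3.3), a step carries at most $D+1$ marks of any one window. Since $D<2^k$, it cannot carry all marks of a window. Its marks therefore lie in at most two adjacent windows, and there are at most $2D+1$ of them. The bound follows. □

**Remark.** For $J=1$, the theorem gives $\Omega(\sqrt\Lambda)$ segments in dimension $O(\ln\Lambda)$. For $k=1$, it gives $\Omega(\Lambda)$ segments in dimension $O(\Lambda)$. In the latter case the outer count of [6] is optimal up to a constant factor.

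### 3.2. A nearly matching upper bound

For $0<\epsilon\le R$, let $\tau_\epsilon$ be the largest $\tau\in(0,\tau_0]$ with $\rho(\mathcal A_\tau)\le\rho(\mathcal A)+\epsilon$. Under Assumption 2.1 we have $\tau_\epsilon\ge\min\{\tau_0,\epsilon/C\}$.

We replace the perturbation path by a curve in the neighborhood whose logarithmic coordinates are convex and Lipschitz. The classical quadratic error estimate for chords of convex functions then applies; compare [17].

**Theorem 3.2.** *For every nonnegative tensor of order $m\ge2$ and every $0<\epsilon\le R$, there is a continuous run of accuracy $\epsilon$ with at most*

$$W\Big(1+\sqrt{2n\log(2R/\tau_\epsilon)}\Big)$$

*straight steps, where $W=1+2\log\dfrac{2R}{\rho(\mathcal A)+\epsilon}$.*

**Proof.** If $\tau_\epsilon=\tau_0$, one constant step suffices. Otherwise $\rho(\mathcal A_{\tau_\epsilon})=\rho(\mathcal A)+\epsilon$. By (2.1), we can split $[\tau_\epsilon,\tau_0]$ into at most $W$ intervals, on each of which $\log\rho(\mathcal A_\tau)$ varies by at most $1/2$. We shall join the Perron vectors at the ends of one such interval.

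Normalize by $\tau\sigma(x)^d=1$ and put $z=d\log x$. Every $z\in\mathbb R^n$ then determines a pair $(x,\tau)$, and

$$\log\lambda_i=F_i(z)-z_i,\qquad F_i(z)=\log(1+f_i(x)).$$

Each $F_i$ is convex and nondecreasing, and $F_i(z+te)<F_i(z)+t$ for $t>0$. The two Perron vectors correspond to vectors $a,b$ with

$$F(a)=a+\alpha e,\qquad F(b)=b+\beta e,\qquad \alpha-\tfrac12\le\beta\le\alpha .$$

Every $z$ with $F(z)\le z+\alpha e$ satisfies $z\ge a$. Indeed, if $t=\max_j(a_j-z_j)>0$ were attained at $i$, then

$$a_i+\alpha=F_i(a)\le F_i(z+te)<F_i(z)+t\le a_i+\alpha .$$

Let $S=\log(2R/\tau_\epsilon)$. Since $b_i\le-\log\tau_\epsilon$ and $a_i\ge-\alpha\ge-\log(2R)$, we have $a\ge b-Se$. For $0\le s\le S$ define

$$Z(s)=\{z:\ F(z)\le z+\alpha e,\ \ z\ge b-se\}.$$

This set contains $b$, is closed and bounded below, and is closed under componentwise minima. A minimizer of $\sum_iz_i$ is therefore its least element, which we denote by $z(s)$. We have $z(0)=b$ and $z(S)=a$.

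The constraints are jointly convex in $(z,s)$, so each $z_i(s)$ is convex. It is nonincreasing because $Z(s)$ grows with $s$. Also $z(s+t)+te\in Z(s)$ for $t\geq0$, so its slopes lie in $[-1,0]$.

We claim that

$$\beta\le F_i(z(s))-z_i(s)\le\alpha. \tag{3.4}$$

If $z_i(s)=b_i-s$, then $F_i(z(s))\ge F_i(b-se)\ge F_i(b)-s=z_i(s)+\beta$. If $z_i(s)>b_i-s$, then equality holds on the right of (3.4), since otherwise $z_i(s)$ could be lowered slightly within $Z(s)$. This proves the claim.

The convex function $\phi(s)=\sum_iz_i(s)$ has slopes in $[-n,0]$. Let $P=\lceil\sqrt{nS/2}\,\rceil$. Cut $[0,S]$ at the multiples of $S/P$, and at one point for each $j=1,\ldots,P-1$ where the slope of $\phi$ passes $-jn/P$, if it does. This gives at most $2P-1\le1+\sqrt{2nS}$ pieces. Each has length at most $S/P$ and slope variation at most $n/P$. Hence its chord lies above $\phi$ by at most $nS/(4P^2)\le1/2$.

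Let $\hat z(s)$ interpolate $z(s)$ linearly on these pieces. The coordinate errors are nonnegative and sum to at most $1/2$, so $z\le\hat z\le z+e/2$. Convexity gives $F(\hat z)\le\hat z+\alpha e$, while (3.4) gives

$$F(\hat z)\ge F(z)\ge z+\beta e\ge\hat z+(\alpha-1)e .$$

Thus the polygon $\hat z$ joins $a$ and $b$ within $\mathcal N_\kappa$. Concatenating these polygons completes the proof. □

**Corollary 3.1.** *Let $m,n,\epsilon,\Lambda$ be as in Theorem 3.1. Let $K$ be the maximum, over all nonnegative tensors of this order and dimension with $R=\rho(\mathcal A)=1$, of the least number of steps in a run of degree one and accuracy $\epsilon$. Then*

$$\frac13\sqrt{\frac{(n-2)\Lambda}{48\,d\log_2\Lambda}}\ \le\ K\ \le\ 3+6\sqrt{n\Lambda}.$$

*The same bounds hold if the runs must be continuous.*

**Proof.** For the lower bound, use $(J2^k)^2=\frac{n-2}{2(k+1)}\cdot\frac{\Lambda}{48d}$ and $2(k+1)\le\log_2\Lambda$. For the upper bound, use $W\le3$, $\tau_\epsilon\ge\epsilon/n^d$ and $\log(2n^d)\le\Lambda$. □

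## 4. An exponential lower bound for fixed entries and fixed accuracy

In Theorem 3.1, both $\epsilon$ and some entries become very small as $k$ grows. For continuous runs, we now obtain an exponential bound with both held fixed.

**Theorem 4.1.** *Let $m\ge3$, $k\ge1$ and $\eta=\kappa^{-10}$. There is a weakly primitive tensor of order $m$ and dimension $n=12k+9$ with the following properties.*

*(a) Each row has at most two nonzero entries, all in $\{1,\eta,\eta^5\}$, and $\eta^5\le\rho(\mathcal A)\le\eta^4$.*

*(b) The difference of two fixed coordinates changes sign at least $2^k$ times on every continuous curve in $\mathcal N_\kappa$ from a point with $\overline\lambda\ge\eta$ to a point with $\overline\lambda\le\eta^3$.*

*(c) Every continuous run of degree $D$ that has accuracy $\eta^3/2$, or that ends with $\overline\lambda\le\kappa^{10}\rho(\mathcal A)$, has at least $2^k/D$ steps.*

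**Proof.** Let $L=3k+2$ and $M=L+2$. The coordinates are

$$\omega;\qquad p_j,q_j\ \ (0\le j<L);\qquad u_i,v_i,w_i\ \ (1\le i\le k);\qquad y_j\ \ (1\le j\le M).$$

There are $1+2L+3k+M=12k+9$ of them. We also write $p_L=q_L=y_0=\omega$, $u_0=q_0$ and $v_0=p_{L-1}$. Define

$$g_{p_j}=p_0p_{j+1},\qquad g_{q_j}=\eta\,q_0q_{j+1}\qquad(0\le j<L), \tag{4.1}$$

$$g_{w_i}=u_{i-1}v_{i-1},\qquad g_{u_i}=p_{3(k-i)}(u_{i-1}+v_{i-1}),\qquad g_{v_i}=p_0w_i\qquad(1\le i\le k), \tag{4.2}$$

$$g_{y_j}=\eta^5\omega\,y_{j+1}\quad(0\le j<M),\qquad g_{y_M}=\eta^5\omega\,(u_k+v_k). \tag{4.3}$$

The chains (4.1) generate large ratios, the rows (4.2) fold them, and the chain (4.3) makes the digraph strongly connected.

Indeed, every vertex leads to $\omega$. From $\omega$, the chain (4.3) leads to $u_k$ and $v_k$, then through (4.2) to $p_0$ and $q_0$, and then through both chains (4.1). There is a loop at $\omega$, so the tensor is weakly primitive.

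(a) The smallest row sum is $\eta^5$, which gives the lower bound. For the upper bound, let $H=2^{L+2}$ and set each coordinate equal to $\eta^{-\xi}$, where

$$\xi(p_j)=\xi(q_j)=4(2^L-2^j),\qquad \xi(y_j)=2^j-1,$$

$$\xi(u_i)=\xi(v_i)=H+6,\qquad \xi(w_i)=H+8\qquad(i\ge1).$$

These formulas agree on $\xi(\omega)=0$. Since $2\le\eta^{-1}$, the inequalities $g_i(x)\le\eta^4x_i^2$ follow from the comparisons below.

| Row | Comparison of exponents |
|---|---|
| $p_j,\ q_j$ | $4(2^L-1)+4(2^L-2^{j+1})+4=8(2^L-2^j)$ |
| $w_i$ | $2(H+6)+4=2(H+8)$ |
| $u_i$ | $H+(H+7)+4\le2(H+6)$ |
| $v_i$ | $H+(H+8)+4=2(H+6)$ |
| $y_j,\ j<M$ | $-5+(2^{j+1}-1)+4=2(2^j-1)$ |
| $y_M$ | $-5+(H+7)+4\le2(H-1)$ |

Lemma 2.1 now gives $\rho(\mathcal A)\le\eta^4$.

(b) Pass to a subarc on which $\gamma=-\log\overline\lambda$ starts at $10$, ends at $30$, and never falls below $10$. On this subarc, Lemma 2.2(ii) applies to all rows in (4.1) and (4.2). All quantities below are continuous functions on it.

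Put $c_j=\log(p_0/p_j)$ and $c'_j=\log(q_0/q_j)$. By (2.2),

$$\gamma\le c_{j+1}-2c_j\le\gamma+2,\qquad \gamma-10\le c'_{j+1}-2c'_j\le\gamma-8. \tag{4.4}$$

Since $c_0=c'_0=0$, it follows that

$$(2^j-1)\gamma\le c_j\le(2^j-1)(\gamma+2),\qquad (2^j-1)(\gamma-10)\le c'_j\le(2^j-1)(\gamma-8).$$

Let $r_i=\log(u_i/v_i)$ for $0\le i\le k$, and let $h_i=c_{3(k-i)+1}$ for $1\le i\le k$. From (4.4),

$$h_i\ge10,\qquad h_i\ge8h_{i+1}+7\gamma\quad(i<k). \tag{4.5}$$

We first examine $r_0=c'_L-(c_L-c_{L-1})$ at the two ends. With $Q=2^{3k}$, we have

$$2Q\gamma\le c_L-c_{L-1}\le2Q(\gamma+2),\qquad 2h_1\le(Q/2-2)(\gamma+2).$$

At $\gamma=10$ this yields $r_0\le2(4Q-1)-20Q\le-2h_1$. At $\gamma=30$ it yields

$$r_0\ge20(4Q-1)-64Q=16Q-20\ge2h_1.$$

Next apply (2.2) to (4.2), with $j=3(k-i)$. For some $e_1,e_3\in[0,2]$ and $e_2\in[0,3]$,

$$\begin{aligned}
2\log w_i&=\gamma+\log u_{i-1}+\log v_{i-1}+e_1,\\
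2\log u_i&=\gamma+\log p_j+\max\{\log u_{i-1},\log v_{i-1}\}+e_2,\\
2\log v_i&=\gamma+\log p_0+\log w_i+e_3 .
\end{aligned}$$

Thus $4r_i=|r_{i-1}|-2c_j-\gamma+2e_2-e_1-2e_3$. Since $0\le h_i-2c_j-\gamma\le2$, we get

$$\big|\,4r_i-|r_{i-1}|+h_i\,\big|\le8.$$

Consequently, at every point of the subarc,

$$|r_{i-1}|\ge2h_i\ \Longrightarrow\ r_i\ge\frac{h_i-8}4,\qquad\quad r_{i-1}=0\ \Longrightarrow\ r_i\le-\frac{h_i-8}4. \tag{4.6}$$

By (4.5), the number $(h_i-8)/4$ is positive, and it is at least $2h_{i+1}$ when $i<k$. These comparisons are pointwise, so the variation of $h_i$ along the curve does not matter.

Suppose that there are $2^{i-1}+1$ successive points at which $r_{i-1}$ alternates in sign and $|r_{i-1}|\ge2h_i$. For $i=1$, the two endpoints have this property. Between any two consecutive points, insert a zero of $r_{i-1}$. By (4.6), $r_i$ alternates in sign at the resulting $2^i+1$ points, and $|r_i|\ge2h_{i+1}$ there if $i<k$. By induction, $u_k-v_k$ changes sign at least $2^k$ times.

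(c) By (2.1), a run starts with $\overline\lambda\ge R=2$. By (a), either stopping condition implies $\overline\lambda\le\eta^3$. By (b), the zero set of $u_k-v_k$ along the run has at least $2^k$ connected components. Each step contributes at most $D$ of them. □

The growth is never worse than singly exponential. The proof adapts the determinant argument of Ostrowski and Elsner [7].

**Theorem 4.2.** *Let $m\ge2$, $0<\epsilon\le R$ and $N=nd^{\,n-1}$. Then $\tau_\epsilon\ge\tau_0(\epsilon/4R)^N$. Hence, for fixed $m$ and $\epsilon/R$, every nonnegative tensor has a continuous run of accuracy $\epsilon$ with $O\big(n(m-1)^{n/2}\big)$ straight steps.*

**Proof.** The characteristic polynomial of a complex tensor is monic of degree $N$, its coefficients are polynomials in the entries, and its roots are the eigenvalues [11].

We may assume $\tau_\epsilon<\tau_0$. Let $\psi(t)$ be the characteristic polynomial of $\mathcal A+t\mathcal E$ evaluated at $\rho(\mathcal A)+\epsilon$. Then $\psi(\tau_\epsilon)=0$ and $|\psi(0)|\ge\epsilon^N$. For complex $t$ with $|t|\le\tau_0$, the absolute row sums of $\mathcal A+t\mathcal E$ are at most $2R$. So are the moduli of its eigenvalues, and therefore $|\psi(t)|\le(4R)^N$. The Schwarz lemma gives $\epsilon^N\le(4R)^N\tau_\epsilon/\tau_0$. Now apply Theorem 3.2. □

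For $m=2$ the bound is $O(n)$, so Theorem 4.1 has no matrix analogue.

**Remark.** Nor can the tensors in Theorem 4.1 be irreducible in the stronger sense of [4]. Let $\mathcal A$ be irreducible with smallest nonzero entry $a$, so that $a\le\rho(\mathcal A)$. Scale its positive eigenvector so that $\max_ix_i=1$. For each nonempty proper index set $I$, irreducibility gives an $i\notin I$ with $\rho(\mathcal A)x_i^d\ge a\min_{j\in I}x_j^d$. Hence $\min_ix_i^d\ge(a/\rho(\mathcal A))^{n-1}$. By Lemma 2.1, Assumption 2.1 holds with $C=n^d(\rho(\mathcal A)/a)^{n-1}$. For fixed entry values and accuracy, Theorem 3.2 then gives polynomially many steps.

## 5. Symmetric tensors and singular values

Let $\mathcal B\in\mathbb R^{n_1\times\cdots\times n_m}$ be nonnegative. Its symmetric embedding [16] has dimension $n=n_1+\cdots+n_m$. By [6, Corollary 5.2], the spectral radius of the embedding is $(m-1)!$ times the largest singular value of $\mathcal B$.

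Theorems 3.1 and 4.1 hold for every $\kappa\ge2$, including $\kappa=mn$. At that width, the next result rules out such examples for symmetric tensors, and hence for this reformulation of the singular value problem.

**Theorem 5.1.** *If $\mathcal A$ is nonnegative and symmetric and $\kappa\ge mn$, then for every $0<\epsilon\le R$ there is a continuous run of accuracy $\epsilon$ with at most $n+1$ straight steps.*

**Proof.** Let $x^*$ be the Perron vector of $\mathcal A_{\tau_\epsilon}$, let $\lambda$ be its eigenvalue, and put $\pi=\tau_\epsilon\sigma(x^*)^d$. For $t\ge0$ define

$$x_i=\max\{x_i^*,t\},\qquad \tau=\frac{\pi+\lambda t^d}{\sigma(x)^d}.$$

Then $\lambda_i=(f_i(x)+\pi+\lambda t^d)/x_i^d$. This is at least $\lambda$, whether $x_i=x_i^*$ or $x_i=t$.

For an upper bound, consider the terms $a_{ii_2\cdots i_m}x_ix_{i_2}\cdots x_{i_m}$ of $x_if_i(x)$. Those whose indices $l$ all satisfy $x_l^*\ge t$ sum to at most $x_if_i(x^*)$. Assign each other term to an index $j$ occurring in it with the least $x_j^*$. The term is at most $(t/x_j^*)^m$ times its value at $x^*$.

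By symmetry, the terms of row $i$ that contain $j$ have total value at $x^*$ at most $d\,x_j^*f_j(x^*)\le d\lambda(x_j^*)^m$. Summing over $j$ gives

$$x_if_i(x)\le x_if_i(x^*)+nd\lambda t^m.$$

Since $x_i\ge\max\{x_i^*,t\}$, we obtain $\lambda_i\le(2+nd)\lambda\le mn\lambda$. Thus the curve lies in $\mathcal N_\kappa$.

Let $t$ decrease from $\max_ix_i^*$ to $0$. Between consecutive values $x_i^*$, the vector $\log x$ is affine in $\log t$, and below the smallest value it is constant. This gives at most $n$ straight steps.

At the starting point, $x$ is a multiple of $e$. Raising $\tau$ there adds the same amount to every ratio, so it preserves membership in $\mathcal N_\kappa$. One additional step therefore joins this point to one with $\tau\ge\tau_0$. □

## 6. An example and concluding observations

**Example 6.1.** Take $m=3$, $\kappa=2$ and $k=60$ in Theorem 4.1. The tensor has dimension $729$ and only $790$ nonzero entries, each equal to $1$, $2^{-10}$ or $2^{-50}$. A continuous run in $\mathcal N_2$ needs at least $2^{60}$ segments before $\overline\lambda$ is within a factor $1024$ of $\rho(\mathcal A)$.

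We end with three observations on the scope of the results.

- The lower bounds concern methods whose steps remain in $\mathcal N_\kappa$. The inexact method of [6] does so under the conditions of Proposition 2.1. The one-step method of [6] and the implementation in [5] do not enforce this condition, and they are covered only when it holds.
- The polygons in Theorems 3.2, 4.2 and 5.1 are built from exact Perron vectors. They limit the lower bounds that are possible in this model, but they are not algorithms.
- Two gaps remain. One is the factor $\sqrt{\ln\ln(1/\epsilon)}$ in Corollary 3.1. The other is the base of the exponential in Section 4, which lies between $2^{1/12}$ and $\sqrt{m-1}$.
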